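\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Singular Infinite Horizon Quadratic Control of Stabilizable Linear Systems with Square-Integrable Known Disturbances:\\ Exact Asymptotics of the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive semi-definite quadratic cost is minimized over the square-integrable trajectories of a stabilizable linear time-invariant system with a known square-integrable disturbance. The order of singularity is arbitrary, and neither invertibility nor detectability is assumed. The infimum is obtained from a reduced regular problem. The singular problem is regularized by a small quadratic term which removes its degeneracy on the imaginary axis and at infinity. For every initial state and every disturbance for which the infimum is not attained, an asymptotic equivalent of the regularization error is derived. This equivalent is a finite sum of energy losses of scalar Butterworth filters, attached to the zeros of the system on the imaginary axis and at infinity. It yields a necessary and sufficient condition for each power rate of convergence, and explicit leading coefficients for integrable and for smooth rapidly decaying disturbances. Minimizing sequences of state-feedback controls are designed, in which the disturbance enters through one signal independent of the small parameter. A tracking example is presented.
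\end{abstract}

\section{Introduction}

We study an infinite horizon linear-quadratic problem whose dynamics contains a known additive disturbance, and whose control weight may be singular. In such a problem the infimum $J^*$ of the cost is usually not attained by a square-integrable control. One then looks for the value $J^*$, for a minimizing sequence of controls, and for the speed with which $J^*$ can be approached.

Three lines of work on undisturbed singular problems are relevant here. The first is geometric. The directions in which impulsive controls move the state at no cost are factored out, and a regular problem remains \cite{HS,WKS}. Existence and feedback results for left-invertible systems have recently been extended to infinite dimensions \cite{OS}. The second line is regularization. A control cost with a small weight $\eps^2$ is added, and the resulting cheap control problem is analyzed. Its limit and its multiple time scales are described in \cite{JO,Francis,SS}, and the Butterworth patterns of its fast poles in \cite{Kwak}. The third line measures the singularity. Guerra and Sarychev \cite{GS} showed that convergence of the regularized values holds in great generality. They also classified the exponents with which the control norm must grow along minimizing sequences.

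Our starting point is the paper of Glizer and Kelis \cite{GK}, which treats the problem with a disturbance. They express $J^*$ through a reduced regular problem, prove the estimate $J_\eps^*-J^*=O(\eps)$ for the regularized value $J_\eps^*$, and design minimizing feedbacks. They require a singularity of the first order, a detectable reduced problem, and an exponentially decaying disturbance. The first requirement means that the cost of the fast state is positive definite. It was recently relaxed, under another structural condition, for a finite horizon game without a known disturbance \cite{GT}.

We remove all three requirements. The system is only stabilizable, and the disturbance is only square-integrable. In this generality the estimate $O(\eps)$ is false, and the rate depends on the disturbance. It can be an irrational power of $\eps$, or slower than every power. Our main result, Theorem \ref{th-main}, states that for a nondegenerate regularization (assumption (H3) below)
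\[
J_\eps^*-J^*\ \sim\ \sum_{\kappa}\Phi_{m_\kappa}\big(\varphi_\kappa,(\eps/\gamma_\kappa)^{1/m_\kappa}\big),\qquad \eps\to0,
\]
whenever the infimum is not attained. The sum runs over the zeros of the system on the imaginary axis and at infinity, with orders $m_\kappa$ and gains $\gamma_\kappa$. The scalar signals $\varphi_\kappa$ depend linearly on the data and do not depend on $\eps$. The value $\Phi_m$ is the energy lost in a Butterworth filter of order $m$. We know of no earlier asymptotic equivalent valid for all square-integrable disturbances, even for the systems of \cite{GK}. Theorem \ref{th-feedback} extends the minimizing feedbacks of \cite{GK} to the same general setting.

Several ingredients are borrowed. The reduction in Section 2.2 adapts \cite{HS,WKS}, and without a disturbance the resulting formula for $J^*$ is classical. For abstract Tikhonov regularization, convergence rates are characterized by the spectral measure of the operator \cite{Neu}; Corollary \ref{cor-rate} is a criterion of this type in terms of Fourier transforms. Lemma \ref{lem-scalar}(b) is an elementary instance of a principle from the interpolation of weighted Hardy spaces (cf. \cite{CMW}), that causality costs only a constant factor. The numerical constants come from Kalyabin's sharp inequality \cite{Kal}. The main new step is Lemma \ref{lem-local}, which decouples the multivariable causal problem without losing a constant factor.

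Section 2 states and transforms the problem, and Section 3 regularizes it. Section 4 contains the asymptotic analysis, and Section 5 the main results. An example and concluding remarks follow in Sections 6 and 7. Three longer proofs are given in the Appendices.

\section{Problem Statement}

\subsection{Initial control problem and main assumptions}

The dynamics and the cost functional are
\begin{equation}\label{dyn}
\frac{dz(t)}{dt}=Az(t)+Bu(t)+f(t),\qquad t\ge0,\qquad z(0)=z_0,
\end{equation}
\begin{equation}\label{cost}
J(u)=\int_0^{+\infty}|Cz(t)+Du(t)|^2dt,
\end{equation}
where $z(t)\in\mathbb R^n$, $u(t)\in\mathbb R^r$, and the matrices are real and constant. Every positive semi-definite quadratic form in $(z,u)$ can serve as the integrand. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2=L^2[0,+\infty)$. Throughout the paper we assume:

(\textbf{H1}) the pair $(A,B)$ is stabilizable;

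(\textbf{H2}) the known disturbance $f$ belongs to $L^2$.

\begin{definition}
A control $u\in L^2$ is admissible if the solution of (\ref{dyn}) belongs to $L^2$. A state-feedback $u(z,t)$ is admissible if the closed loop has a unique solution on $[0,+\infty)$ and generates an admissible control. The infimum of $J$ over admissible controls is denoted by $J^*$.
\end{definition}

An open-loop control is a feedback which does not depend on $z$, so $J^*$ is the infimum studied in \cite{GK}. As there, we call (\ref{dyn})--(\ref{cost}) the Original Optimal Control Problem (OOCP).

\begin{remark}
Assumption (H1) is necessary if admissible controls are to exist for every $z_0$. Indeed, subtraction of trajectories then gives an $L^2$ trajectory of the undisturbed system from every initial state. This excludes uncontrollable eigenvalues in the closed right half-plane.
\end{remark}

\subsection{Transformation of the problem (\ref{dyn})--(\ref{cost})}

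Define the subspaces
\[
\mathcal S_0=\{0\},\qquad \mathcal S_{j+1}=\{Az+Bu:\ z\in\mathcal S_j,\ Cz+Du=0\}.
\]
They increase with $j$ and become stationary at $\mathcal S=\mathcal S_n$, the strongly reachable subspace of \cite{HS}. Put $\mathcal Y=C\mathcal S+\operatorname{im}D$ and $\rho=\dim\mathcal Y$. Let the rows of $Q$ and $Q_\perp$ be orthonormal bases of $\mathcal Y$ and $\mathcal Y^\perp$. Let $\Pi_1$ be a matrix of full row rank with the kernel $\mathcal S$. Spaces of dimension zero are allowed. Denote
\[
w=Q(Cz+Du)\in\mathbb R^\rho .
\]

\begin{lemma}\label{lem-transf}
The linear map $(z,u)\mapsto(\Pi_1z,w)$ is onto. There exist matrices $\tilde A,\tilde B,\tilde C$ such that, for all $(z,u)$,
\begin{equation}\label{quot}
\Pi_1(Az+Bu)=\tilde A\Pi_1z+\tilde Bw,\qquad Q_\perp(Cz+Du)=\tilde C\Pi_1z .
\end{equation}
The pair $(\tilde A,\tilde B)$ is stabilizable.
\end{lemma}

\begin{proof}
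The pairs with $z\in\mathcal S$ produce all values of $w$, so the map is onto. If $(z,u)$ lies in its kernel, then $z\in\mathcal S$. Hence $Cz+Du\in\mathcal Y$, and $w=0$ forces $Cz+Du=0$. Therefore $Az+Bu\in\mathcal S$, which gives the first equality in (\ref{quot}). The second holds because $Q_\perp D=0$ and $Q_\perp C\mathcal S=\{0\}$. Finally, if $\xi^*\tilde A=s\xi^*$ and $\xi^*\tilde B=0$, then $\xi^*\Pi_1A=s\xi^*\Pi_1$ and $\xi^*\Pi_1B=0$. For $\operatorname{Re}s\ge0$, (H1) yields $\xi=0$.
\end{proof}

The unobservable subspace of $(\tilde C,\tilde A)$ is $\tilde A$-invariant. Let $\mathcal U$ be its spectral subspace for the eigenvalues on the imaginary axis, and let $\Pi_2$ be a matrix of full row rank with the kernel $\mathcal U$. Define $\bar A,\bar B,\bar C,\Pi$ by
\[
\bar A\Pi_2=\Pi_2\tilde A,\qquad \bar B=\Pi_2\tilde B,\qquad \bar C\Pi_2=\tilde C,\qquad \Pi=\Pi_2\Pi_1 .
\]
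Then $(\bar A,\bar B)$ is stabilizable, and $(\bar C,\bar A)$ has no unobservable eigenvalue on the imaginary axis. For every admissible control, the function $x=\Pi z$ satisfies
\begin{equation}\label{red}
\frac{dx}{dt}=\bar Ax+\bar Bw+\Pi f,\quad x(0)=\Pi z_0,\qquad J(u)=\|\bar Cx\|^2+\|w\|^2 .
\end{equation}
If $\rho=0$, the cost does not depend on the control. We exclude this trivial case.

\subsection{Objectives of the paper}

Under (H1)--(H2), we aim:\newline
(I) to compute $J^*$ and to decide when it is attained;\newline
(II) to find the exact asymptotics of the regularization error;\newline
(III) to construct minimizing sequences of state-feedback controls.

\section{Regularization of the OOCP}

\subsection{Partial cheap control problem}

Choose real matrices $E,F$, put $e=Ez+Fu$, and consider
\[
J_\eps(u)=J(u)+\eps^2\|e\|^2=\|C_\eps z+D_\eps u\|^2,\qquad 0<\eps\le1,
\]
where $C_\eps=\col(C,\eps E)$ and $D_\eps=\col(D,\eps F)$. Minimization of $J_\eps$ over admissible controls is the Partial Cheap Control Problem (PCCP). From now on we require:

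(\textbf{H3}) the matrix $\col(D,F)$ has full column rank, and for each real $\omega$ the equations $i\omega z=Az+Bu$, $Cz+Du=0$, $Ez+Fu=0$ have only the zero solution.

This restricts the choice of the regularization and does not restrict the OOCP, since $e=\col(z,u)$ always satisfies (H3). Under the assumptions of \cite{GK}, so does the vector $e$ of singular control coordinates used there.

\subsection{Optimal state-feedback control of the PCCP}

Put $R_\eps=D_\eps^TD_\eps>0$. We use the standard theorem on Riccati equations \cite[Chapter 13]{ZDG}: under (H1) and (H3), the system
\begin{equation}\label{ric}
A^TP_\eps+P_\eps A+C_\eps^TC_\eps=K_\eps^TR_\eps K_\eps,\qquad K_\eps=-R_\eps^{-1}(B^TP_\eps+D_\eps^TC_\eps)
\end{equation}
has a unique symmetric solution $P_\eps$ for which $\mathcal A_\eps=A+BK_\eps$ is Hurwitz, and $P_\eps\ge0$. Define
\[
h_\eps(t)=\int_0^{+\infty}\exp(\mathcal A_\eps^T\sigma)P_\eps f(t+\sigma)d\sigma,\qquad
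u_\eps^*(z,t)=K_\eps z-R_\eps^{-1}B^Th_\eps(t),
\]
\[
J_\eps^*=z_0^TP_\eps z_0+2h_\eps^T(0)z_0+\int_0^{+\infty}\big(2h_\eps^Tf-h_\eps^TBR_\eps^{-1}B^Th_\eps\big)dt .
\]
Then $dh_\eps/dt=-\mathcal A_\eps^Th_\eps-P_\eps f$. The function $h_\eps$ and every admissible trajectory belong to the Sobolev space $W^{1,2}$, so they vanish at infinity. Integrating the derivative of $z^TP_\eps z+2h_\eps^Tz$, we obtain
\begin{equation}\label{square}
J_\eps(u)=J_\eps^*+\big\|R_\eps^{1/2}\big(u-u_\eps^*(z,\cdot)\big)\big\|^2
\end{equation}
for every admissible $u$. Thus $u_\eps^*$ is optimal in the PCCP, and $J_\eps^*$ is the optimal value.

\section{Asymptotic Analysis of the PCCP}

\subsection{Reduced optimal control problem}

Regard $w$ in (\ref{red}) as a free control. This gives a regular problem, the Reduced Optimal Control Problem (ROCP), to which Section 3.2 applies. Let $\bar P$ be the symmetric solution of
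\[
\bar A^T\bar P+\bar P\bar A-\bar P\bar B\bar B^T\bar P+\bar C^T\bar C=0
\]
for which $\bar{\mathcal A}=\bar A-\bar B\bar B^T\bar P$ is Hurwitz. Put
\[
\bar h(t)=\int_0^{+\infty}\exp(\bar{\mathcal A}^T\sigma)\bar P\Pi f(t+\sigma)d\sigma,\qquad q(t)=\bar B^T\bar h(t).
\]
The optimal value of the ROCP is
\begin{equation}\label{barJ}
\bar J^*=z_0^T\Pi^T\bar P\Pi z_0+2\bar h^T(0)\Pi z_0+\int_0^{+\infty}\big(2\bar h^T\Pi f-|q|^2\big)dt\ \ge0 .
\end{equation}
The identity (\ref{square}) for the ROCP shows that every admissible control of the OOCP satisfies
\begin{equation}\label{eta}
J(u)=\bar J^*+\|\eta\|^2,\qquad \eta=w+\bar B^T\bar Px+q=Lz+Mu+q,
\end{equation}
where $L=QC+\bar B^T\bar P\Pi$ and $M=QD$. By Lemma \ref{lem-transf}, the matrix $(L,M)$ has full row rank $\rho$.

\subsection{Frequency-domain form of the PCCP}

The Laplace transform, denoted by a hat, identifies the complex space $L^2$ with the Hardy space $H^2$ of the right half-plane. We regard $H^2$ as a subspace of $L^2(i\mathbb R,d\omega/2\pi)$. The orthogonal projections onto $H^2$ and onto its complement are denoted by $[\cdot]_+$ and $[\cdot]_-$. Let $\mathcal R$ be the ring of proper complex rational functions without poles in $\operatorname{Re}s\ge0$. For a matrix $W$ over $\mathcal R$ and a vector function $\psi\in H^2$, put
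\[
T_W(\psi,\eps)=\min_{v\in H^2}\big(\|\psi-Wv\|^2+\eps^2\|v\|^2\big).
\]
The function $T_W^{1/2}$ is a norm in $\psi$, and $T_W(\psi,\eps)\le\|\psi\|^2$.

We use the PCCP with $\eps=1$ as a reference. Let $g(t)$ be the function $\eta(t)$ along its optimal trajectory, and let
\begin{equation}\label{G}
G(s)=\big[(L+MK_1)(sI-\mathcal A_1)^{-1}B+M\big]R_1^{-1/2}.
\end{equation}
The function $g$ is a linear combination of that trajectory, $h_1$ and $\bar h$. Hence it belongs to $W^{1,2}$ and depends linearly on $(z_0,f)$.

\begin{lemma}\label{lem-tikh}
Let $d=J_1^*-\bar J^*$. Then $\|g\|^2\le d$, and
\[
T_G(\hat g,\eps)\le J_\eps^*-\bar J^*\le T_G(\hat g,\eps)+\eps^2d,\qquad 0<\eps\le1 .
\]
\end{lemma}

\begin{proof}
The formula $u=u_1^*(z,t)-R_1^{-1/2}v(t)$ is a one-to-one correspondence between real $v\in L^2$ and admissible controls. Under it, $\hat\eta=\hat g-G\hat v$, and $J_1(u)=J_1^*+\|v\|^2$ by (\ref{square}). Taking $v=0$ and using $J\le J_1$, we get $\|g\|^2\le d$. Since $J_\eps=(1-\eps^2)J+\eps^2J_1$,
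\[
J_\eps(u)-\bar J^*=(1-\eps^2)\|\hat g-G\hat v\|^2+\eps^2\|v\|^2+\eps^2d .
\]
The data are real, so allowing complex $v$ does not change the minimum. The minimum of the sum of the first two terms lies between $(1-\eps^2)T_G$ and $T_G$. It remains to use $T_G\le\|g\|^2\le d$.
\end{proof}

\begin{lemma}\label{lem-rank}
If $\operatorname{Re}s\ge0$ and $s$ is not an eigenvalue of $\tilde A|_{\mathcal U}$, then $\operatorname{rank}G(s)=\rho$. In particular, this holds for $\operatorname{Re}s>0$.
\end{lemma}

\begin{proof}
Let $aG(s)=0$ for a row $a$, and put $p=a(L+MK_1)(sI-\mathcal A_1)^{-1}$. Then $pB+aM=0$ and $p(A-sI)+aL=0$, that is,
\begin{equation}\label{null}
p(Az+Bu-sz)+a(w+\bar B^T\bar P\Pi z)=0\qquad\text{for all }(z,u).
\end{equation}
Suppose that $p$ annihilates $\mathcal S_j$. For $z\in\mathcal S_j$ and $Cz+Du=0$, the equality (\ref{null}) gives $p(Az+Bu)=0$. Hence $p$ annihilates $\mathcal S_{j+1}$. By induction, $p=\xi\Pi_1$ for some row $\xi$. Now (\ref{null}) and Lemma \ref{lem-transf} yield
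\[
a=-\xi\tilde B,\qquad \xi(\tilde A-\tilde B\bar B^T\bar P\Pi_2-sI)=0 .
\]
The matrix $\tilde A-\tilde B\bar B^T\bar P\Pi_2$ coincides with $\tilde A$ on $\mathcal U$, and induces the Hurwitz matrix $\bar{\mathcal A}$ on the quotient by $\mathcal U$. So $s$ is not its eigenvalue, whence $\xi=0$ and $a=0$.
\end{proof}

\subsection{Critical channels}

Let $\mathcal Z$ be the set of points $\lambda\in i\mathbb R\cup\{\infty\}$ with $\operatorname{rank}G(\lambda)<\rho$. It is finite by Lemma \ref{lem-rank}. The local coordinate at $\lambda$ is $\zeta_\lambda(s)=s-\lambda$ for finite $\lambda$, and $\zeta_\infty(s)=1/s$.

In the variable $1/(s+1)$, the ring $\mathcal R$ is a localization of the polynomial ring. Hence it is a principal ideal domain, and Hermite interpolation at the points of $\mathcal Z$ is possible in $\mathcal R$. In particular, $G$ has a Smith form
\begin{equation}\label{smith}
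G=W_1\big(\diag(\chi_1,\dots,\chi_\rho),\,0\big)W_2,
\end{equation}
where $W_1,W_2$ are invertible over $\mathcal R$ and every $\chi_k$ divides $\chi=\chi_\rho$. Consequently,
\begin{equation}\label{GX}
GX=\chi I_\rho\quad\text{for some matrix $X$ over }\mathcal R .
\end{equation}
The zeros of $\chi$ in the closed right half-plane, including $\infty$, are the points of $\mathcal Z$. Thus $\chi$ is an outer function, and (\ref{GX}) shows that $GH^2$ is dense in $H^2$.

\begin{lemma}\label{lem-chan}
For each $\lambda\in\mathcal Z$ there exist integers $m_{\lambda k}\ge0$, numbers $\gamma_{\lambda k}>0$ and rows $a_{\lambda k}$ over $\mathcal R$, $(k=1,\dots,\rho)$, with the following properties. The rows $a_{\lambda k}(\lambda)$ are orthonormal. The limits
\[
l_{\lambda k}=\lim_{s\to\lambda}\frac{a_{\lambda k}(s)G(s)}{\gamma_{\lambda k}\,\zeta_\lambda(s)^{m_{\lambda k}}}
\]
exist and are orthonormal as well.
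\end{lemma}

\begin{proof}
Start with the rows $a_k$ of $W_1^{-1}$, and let $m_k$ be the order of the zero of $\chi_k$ at $\lambda$. By (\ref{smith}), the values $a_k(\lambda)$ are linearly independent, and so are the limits $l_k$ of $\zeta_\lambda^{-m_k}a_kG$. Group the rows according to the value of $m_k$.

Adding to $a_k$ a constant multiple of $a_j$ with $m_j>m_k$ does not change $l_k$. By such operations we make the values $a_k(\lambda)$ from different groups orthogonal. Next, put $\vartheta=\zeta_\lambda/(1+\zeta_\lambda)\in\mathcal R$. Adding to $a_k$ the row $c\vartheta^{m_k-m_j}a_j$ with $m_j<m_k$ does not change $a_k(\lambda)$, and adds $cl_j$ to $l_k$. By such operations we make the limits from different groups orthogonal.

Within one group, the Gram matrices of the values and of the limits are positive definite. A constant invertible transformation of the group turns the first into the identity and the second into a diagonal matrix $\diag(\gamma_k^2)$.
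\end{proof}

\begin{definition}
Fix rows as in Lemma \ref{lem-chan}. A channel is a pair $\kappa=(\lambda,k)$ with $m_\kappa\ge1$. Its signal is the scalar function $\varphi_\kappa=\mathcal I_\lambda(a_\kappa\hat g)\in H^2$, where the unitary operators $\mathcal I_\lambda$ on $H^2$ are
\[
(\mathcal I_\lambda\psi)(s)=\psi(\lambda+s)\quad(\lambda\ne\infty),\qquad(\mathcal I_\infty\psi)(s)=s^{-1}\psi(1/s).
\]
If $\mathcal Z\ne\emptyset$, we denote $\nu=\max_\kappa m_\kappa$.
\end{definition}

\begin{remark}
As $s\to\lambda$, the singular values of $G(s)$ are equivalent to $\gamma_{\lambda k}|\zeta_\lambda(s)|^{m_{\lambda k}}$. So the orders and the gains do not depend on the choice of the rows. By (\ref{eta}) with zero data, $G$ has the same nonzero singular values on $i\mathbb R$ as the transfer matrix from $v$ to $Cz+Du$. Hence the $m_\kappa$ are the orders of the infinite zeros, and the partial multiplicities of the imaginary-axis zeros, of the system $(A,B,C,D)$.
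\end{remark}

\subsection{Scalar model problem}

Let $b_m$ be the Butterworth polynomial, that is, the real Hurwitz polynomial of degree $m$ with $b_m(0)=1$ and $|b_m(i\omega)|^2=1+\omega^{2m}$. Put $\beta_m(s)=s^m/b_m(s)$. For a scalar $\varphi\in H^2$, $m\ge1$ and $\delta>0$, define
\begin{equation}\label{Phi}
\Phi_m(\varphi,\delta)=\|\varphi\|^2-\Big\|\Big[\,\overline{\beta_m(\cdot/\delta)}\,\varphi\Big]_+\Big\|^2 .
\end{equation}
This is the energy which the signal loses on $[0,+\infty)$ when it passes, in reverse time, through the high-pass Butterworth filter with the cut-off frequency $\delta$. We also need
\[
N_m(\varphi,\delta)=\frac1{2\pi}\int_{-\infty}^{+\infty}\frac{|\varphi(i\omega)|^2d\omega}{1+(\omega/\delta)^{2m}},\qquad
\mu(\varphi,\delta)=\frac1{2\pi}\int_{-\delta}^{\delta}|\varphi(i\omega)|^2d\omega,
\]
\begin{equation}\label{Kmj}
\mathcal K_{m,j}=\Big(\sin\frac{\pi(2j+1)}{2m}\Big)^{-1}\prod_{l=1}^{j}\cot^2\frac{\pi l}{2m},\qquad 0\le j<m .
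\end{equation}

\begin{lemma}\label{lem-scalar}
The following statements hold, all limits being taken for $\delta\to0$.

(a) $\Phi_m(\varphi,\delta)$ is the minimum of $\|\varphi-(s/\delta)^mv\|^2+\|v\|^2$ over $v\in H^2$ with $s^mv\in H^2$.

(b) $N_m\le\Phi_m\le c_mN_m$, where $c_m$ depends only on $m$.

(c) For $0<\sigma<2m$, $\Phi_m(\varphi,\delta)=O(\delta^\sigma)$ if and only if $\mu(\varphi,\delta)=O(\delta^\sigma)$. The same is true with $o$ in place of $O$.

(d) If $0\le j<m$ is an integer and $\mu(\varphi-cs^j,\delta)=o(\delta^{2j+1})$, then
\[
\Phi_m(\varphi,\delta)=\big(\mathcal K_{m,j}|c|^2+o(1)\big)\delta^{2j+1}.
\]
\end{lemma}

This lemma is proved in Appendix A.

\subsection{Asymptotic decoupling of the optimal value}

Introduce the sum over all channels
\begin{equation}\label{Sigma}
\Sigma(\eps)=\sum_\kappa\Phi_{m_\kappa}\big(\varphi_\kappa,(\eps/\gamma_\kappa)^{1/m_\kappa}\big).
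\end{equation}

\begin{lemma}\label{lem-local}
For every $\alpha>0$ there exists $c_\alpha$, independent of $g$ and $\eps$, such that
\[
|T_G(\hat g,\eps)-\Sigma(\eps)|\le\alpha T_G(\hat g,\eps)+c_\alpha\eps^2\|g\|^2,\qquad0<\eps\le1 .
\]
\end{lemma}

This lemma is proved in Appendix B.

\section{Main Results}

\begin{theorem}\label{th-main}
Let (H1)--(H3) hold. Then:

(a) $J^*=\bar J^*$, where $\bar J^*$ is given by (\ref{barJ}), and $J_\eps^*\to J^*$ as $\eps\to0$.

(b) For every $\alpha>0$ there exists $c_\alpha$ such that, for all $z_0\in\mathbb R^n$, $f\in L^2$ and $\eps\in(0,1]$,
\begin{equation}\label{main}
|J_\eps^*-J^*-\Sigma(\eps)|\le\alpha(J_\eps^*-J^*)+c_\alpha\eps^2\big(|z_0|^2+\|f\|^2\big).
\end{equation}

(c) If no admissible control attains $J^*$, then
\[
\lim_{\eps\to0}\frac{J_\eps^*-J^*}{\Sigma(\eps)}=1 .
\]
Otherwise, $(J_\eps^*-J^*)/\eps^2$ tends to the minimum of $\|e\|^2$ over the optimal controls of the OOCP.
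\end{theorem}

\begin{proof}
By (\ref{eta}), $\bar J^*\le J^*\le J_\eps^*$. Since $GH^2$ is dense, $T_G(\hat g,\eps)\to0$. Lemma \ref{lem-tikh} now gives (a). Statement (b) follows from Lemmas \ref{lem-tikh} and \ref{lem-local}, because $\|g\|^2\le d\le J_1^*\le c(|z_0|^2+\|f\|^2)$.

To prove (c), observe that
\[
\frac{J_\eps^*-J^*}{\eps^2}=\min_u\Big(\frac{J(u)-J^*}{\eps^2}+\|e\|^2\Big)
\]
does not decrease as $\eps$ decreases. Let $\ell\le+\infty$ be its limit. Every optimal control of the OOCP satisfies $\|e\|^2\ge\ell$, so attainment implies $\ell<+\infty$.

Conversely, let $\ell<+\infty$. Along $u_\eps^*$ we have $\|e\|^2\le\ell$ and $J\to J^*$. Thus $J_1(u_\eps^*)$ is bounded, and so are the corresponding functions $v$ from the proof of Lemma \ref{lem-tikh}. Both $J$ and $\|e\|^2$ are convex and continuous in $v$. Therefore a weak limit point of these functions defines an admissible control with $J=J^*$ and $\|e\|^2\le\ell$. This proves the second assertion of (c), and shows that $\ell=+\infty$ when $J^*$ is not attained. In the latter case, divide (\ref{main}) by $J_\eps^*-J^*$, and let first $\eps\to0$ and then $\alpha\to0$.
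\end{proof}

\begin{corollary}\label{cor-rate}
Let (H1)--(H3) hold, and let $0<\theta<2$. Then $J_\eps^*-J^*=O(\eps^\theta)$ if and only if $\mu(\varphi_\kappa,\delta)=O(\delta^{m_\kappa\theta})$ as $\delta\to0$ for every channel. The infimum $J^*$ is attained if and only if
\[
\int_{-1}^{1}|\varphi_\kappa(i\omega)|^2\,\omega^{-2m_\kappa}d\omega<+\infty\qquad\text{for every channel.}
\]
\end{corollary}

\begin{proof}
By (\ref{main}) with $\alpha=1/2$, the relations $J_\eps^*-J^*=O(\eps^\theta)$ and $\Sigma(\eps)=O(\eps^\theta)$ are equivalent for $0<\theta\le2$. For $\theta<2$, apply Lemma \ref{lem-scalar}(c). By the preceding proof, the case $\theta=2$ is equivalent to attainment. For it, apply Lemma \ref{lem-scalar}(b), and note that $2\pi\delta^{-2m}N_m(\varphi,\delta)$ increases to $\int|\varphi(i\omega)|^2\omega^{-2m}d\omega$ as $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor-const}
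Let (H1)--(H3) hold, and let $\mathcal Z\ne\emptyset$.

(a) Suppose that $f\in L^1\cap L^2$, or that $\mathcal Z=\{\infty\}$. Put $c_\kappa=a_\kappa(\lambda)\hat g(\lambda)$ for finite $\lambda$, and $c_\kappa=a_\kappa(\infty)g(0)$ for $\lambda=\infty$. Then
\begin{equation}\label{lead}
J_\eps^*-J^*=\frac{\eps^{1/\nu}}{\sin(\pi/2\nu)}\sum_{m_\kappa=\nu}\gamma_\kappa^{-1/\nu}|c_\kappa|^2+o(\eps^{1/\nu}).
\end{equation}
For a fixed $f$, the sum is positive for all $z_0$ outside a proper affine subspace.

(b) Suppose that $f\in C^\infty[0,+\infty)$, and that $f$ and all its derivatives decay faster than any power of $t$. Then each $\varphi_\kappa(s)$ has an asymptotic power series as $s\to0$ along $i\mathbb R$. Let $c'_\kappa s^{j_\kappa}$ be its first nonzero term, with $j_\kappa=\infty$ if there is none. If $j_\kappa\ge m_\kappa$ for all $\kappa$, then $J^*$ is attained. Otherwise,
\[
J_\eps^*-J^*\sim\eps^\theta\sum_{(2j_\kappa+1)/m_\kappa=\theta}\mathcal K_{m_\kappa,j_\kappa}\gamma_\kappa^{-\theta}|c'_\kappa|^2,\qquad\theta=\min_\kappa\frac{2j_\kappa+1}{m_\kappa}<2 .
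\]
\end{corollary}

\begin{proof}
(a) If $f\in L^1$, then $g\in L^1$ and $\hat g$ is continuous on $i\mathbb R$. Hence $\mu(\varphi_\kappa-c_\kappa,\delta)=o(\delta)$ for finite $\lambda$. For $\lambda=\infty$ and any $f\in L^2$, we have
\[
\varphi_\kappa(s)=a_\kappa(1/s)\big(g(0)+s\psi(s)\big),\qquad\psi=\mathcal I_\infty\widehat{g'}\in H^2,
\]
so that $\mu(\varphi_\kappa-c_\kappa,\delta)=O(\delta^2)$. Lemma \ref{lem-scalar}(d) with $j=0$ and (\ref{main}) give (\ref{lead}).

The number $c_\kappa$ is affine in $z_0$. Its linear part is the row $a_\kappa(\lambda)(L+MK_1)$, multiplied by $(\lambda I-\mathcal A_1)^{-1}$ if $\lambda$ is finite. Suppose that this row is zero. Since $a_\kappa(\lambda)G(\lambda)=0$, the formula (\ref{G}) gives $a_\kappa(\lambda)M=0$, and then $a_\kappa(\lambda)L=0$. This contradicts the full row rank of $(L,M)$.

(b) The function $g$ inherits the smoothness and decay of $f$. So $\hat g$ is smooth on $i\mathbb R$, and has the asymptotic series $\sum_lg^{(l)}(0)s^{-l-1}$ at infinity. This gives the series for $\varphi_\kappa$. A channel with $j_\kappa\ge m_\kappa$ satisfies the integral condition of Corollary \ref{cor-rate} and contributes $O(\eps^2)$ to $\Sigma(\eps)$. To the other channels apply Lemma \ref{lem-scalar}(d), and then use (\ref{main}).
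\end{proof}

The next corollary concerns all admissible controls, however they are designed. Let
\[
\mathcal E(\Delta)=\inf\{\|e\|^2:\ u\text{ is admissible},\ J(u)\le J^*+\Delta\}
\]
be the least effort needed for the accuracy $\Delta>0$.

\begin{corollary}\label{cor-effort}
Let (H1)--(H3) hold, and let $J_\eps^*-J^*\sim c_0\eps^\theta$ with $c_0>0$, $0<\theta<2$. Then, as $\eps\to0$ and $\Delta\to0$,
\[
J(u_\eps^*)-J^*\sim\Big(1-\frac\theta2\Big)c_0\eps^\theta,\qquad
\mathcal E(\Delta)\sim\frac{\theta c_0}{2}\Big(\frac{(2-\theta)c_0}{2\Delta}\Big)^{(2-\theta)/\theta}.
\]
\end{corollary}

\begin{proof}
Let $e_\eps$ be the signal $e$ along $u_\eps^*$. For a fixed $\tau>0$ and small $\eps$, we have $J_{\tau\eps}^*\le J_\eps^*+(\tau^2-1)\eps^2\|e_\eps\|^2$. Subtract $J^*$, divide by $c_0\eps^\theta$, let $\eps\to0$, and then let $\tau\to1$ from each side. This gives $\eps^2\|e_\eps\|^2\sim(\theta/2)c_0\eps^\theta$, and hence the first relation.

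Define $\eps$ by $\Delta=(1-\theta/2)c_0\eps^\theta$. Every control with $J(u)\le J^*+\Delta$ satisfies
\[
\|e\|^2\ge(J_\eps^*-J^*-\Delta)/\eps^2\sim(\theta/2)c_0\eps^{\theta-2}.
\]
For a fixed $\tau<1$ and small $\Delta$, the control $u_{\tau\eps}^*$ has the required accuracy, and its effort is equivalent to $\tau^{\theta-2}$ times this bound. Let $\tau\to1$.
\end{proof}

For $\theta=1/\nu$, the least norm $\|e\|$ grows as $\Delta^{-(\nu-1/2)}$. This agrees with the generic exponent found in \cite{GS} for undisturbed problems whose order of singularity is $\nu$.

We turn to minimizing sequences. Since $J^*\le J(u_\eps^*)\le J_\eps^*$, the feedbacks $u_\eps^*$ are minimizing as $\eps\to0$. However, they require a new function $h_\eps$ for each $\eps$. The single signal $q$ of the ROCP is sufficient. Choose constant matrices $\Gamma_1,\Gamma_2$ with $L\Gamma_1+M\Gamma_2=I_\rho$. For any $K$ such that $A+BK$ is Hurwitz, define
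\begin{equation}\label{uK}
u_K(z,t)=K\big(z+\Gamma_1q(t)\big)-\Gamma_2q(t).
\end{equation}
Let $\Omega(K)$ be the maximum of $J(Kz)-J^*$ over $|z_0|=1$ in the problem with $f=0$.

\begin{theorem}\label{th-feedback}
Let (H1)--(H3) hold. Then the feedback (\ref{uK}) is admissible, and:

(a) If $f\in L^1\cap L^2$, then, with a constant $c$ independent of $K$, $z_0$ and $f$,
\[
J(u_K)-J^*\le c\,\Omega(K)\big(|z_0|+\|f\|_{L^1}\big)^2 .
\]
Thus every sequence of stabilizing gains which is minimizing for $f=0$ and all $z_0$ yields a minimizing sequence for all such $f$.

(b) For the gains $K_\eps$ from (\ref{ric}), $J(u_{K_\eps})\to J^*$ as $\eps\to0$, for every $z_0$ and every $f\in L^2$. If $f\in L^1\cap L^2$ and $\mathcal Z\ne\emptyset$, then $J(u_{K_\eps})-J^*=O(\eps^{1/\nu})$.
\end{theorem}

This theorem is proved in Appendix C.

\begin{remark}\label{rem-GK}
Let the matrices satisfy the assumptions of \cite{GK}. In this remark, the symbols $z=\col(x,y)$, $\widetilde G$, $D_2$, $\bar u_1^*$, $\bar u_2^*$ have the same meaning as there, $u=\col(u_1,u_2)$, and $e=u_2$. Then $\mathcal S=\{x=0\}$, $\mathcal U=\{0\}$, and one can take $w=\col(\widetilde G^{1/2}u_1,D_2^{1/2}y)$. So our ROCP is their reduced problem, and
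\[
\eta=\col\big(\widetilde G^{1/2}(u_1-\bar u_1^*(x,t)),\ D_2^{1/2}(y-\bar u_2^*(x,t))\big).
\]
At infinity, the block rows of $G(s)$ are $(I,0)+O(s^{-1})$ and $s^{-1}(\ast,D_2^{1/2})+O(s^{-2})$. Hence $\mathcal Z=\{\infty\}$, $\nu=1$, and the $\gamma_\kappa$ are the eigenvalues of $D_2^{1/2}$. The formula (\ref{lead}) sharpens their estimate $O(\eps)$ to
\[
J_\eps^*-J^*=\eps\,\big(y_0-\bar u_2^*(x_0,0)\big)^TD_2^{1/2}\big(y_0-\bar u_2^*(x_0,0)\big)+o(\eps),
\]
now for every $f\in L^2$. Their feedback $u_{\eps,2}$ is (\ref{uK}) with their gain and with $\Gamma_1q=\col(0,D_2^{-1/2}q_2)$, $\Gamma_2q=\col(\widetilde G^{-1/2}q_1,0)$, where $q=\col(q_1,q_2)$.
\end{remark}

\section{Example: Tracking of Position or of Velocity}

The tracking problem of \cite[Section 6]{GK} has the form
\[
\frac{dx}{dt}=y+f_1,\qquad\frac{dy}{dt}=u+f_2,\qquad J(u)=\int_0^{+\infty}(d_1x^2+d_2y^2)dt,
\]
with the initial state $(x_0,y_0)$. The results of \cite{GK} need $d_1>0$ and $d_2>0$. We consider the two excluded cases. In both, the state space of the ROCP is zero, so $J^*=0$.

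First, let $d_1=1$, $d_2=0$ and $e=u$. Then $\mathcal S=\mathbb R^2$, $\eta=x$ and $G(s)=1/(s^2+\sqrt2s+1)$. There is one channel, with $\lambda=\infty$, $m=2$, $\gamma=a=1$. By Corollary \ref{cor-const}(a), for every $f\in L^2$,
\[
J_\eps^*=\sqrt2\,x_0^2\,\eps^{1/2}+o(\eps^{1/2}).
\]
If $x_0=0$ and $f$ is as in Corollary \ref{cor-const}(b), then $J_\eps^*=\sqrt2\,(y_0+f_1(0))^2\eps^{3/2}+o(\eps^{3/2})$.

Second, let $d_1=0$, $d_2=1$ and $e=\col(x,u)$. Then $\mathcal S=\{x=0\}$, $\mathcal U=\mathbb R$, $\eta=y$ and $G(s)=s/(s^2+\sqrt3s+1)$. There are two channels, at $0$ and at $\infty$, each with $m=\gamma=a=1$. The signal of the first is $\hat g=s\hat x-x_0-\hat f_1$, where $x\in L^2$ is taken along the reference trajectory. For $f\in L^1\cap L^2$ we obtain
\[
J_\eps^*=\eps\Big[y_0^2+\Big(x_0+\int_0^{+\infty}f_1dt\Big)^2\Big]+o(\eps).
\]

For a slowly decaying disturbance the exponent changes. Let $f_1(t)=(1+t)^{-p}$ with $1/2<p<1$, and $f_2=0$. Near the origin, $\hat f_1(s)=\Gamma(1-p)s^{p-1}+O(1)$, where $\Gamma$ is Euler's function. The channel at infinity contributes $O(\eps)$. For $m=1$, the formula (\ref{split}) of Appendix A reads $\Phi_1(\varphi,\delta)=N_1(\varphi,\delta)+\delta|\varphi(\delta)|^2/2$. Since $\int_0^{+\infty}\omega^{2p-2}(1+\omega^2)^{-1}d\omega=\pi/(2|\cos\pi p|)$, Theorem \ref{th-main} gives
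\[
J_\eps^*\sim\frac{\Gamma(1-p)^2}{2}\Big(1+\frac1{|\cos\pi p|}\Big)\eps^{2p-1}.
\]
Thus one system exhibits every exponent in $(0,1)$. Moreover, $\mu(\hat f_1,\delta)$ can tend to zero arbitrarily slowly for $f_1\in L^2$. As $\Phi_1\ge\mu/2$, so can $J_\eps^*$.

\section{Concluding Remarks}

\textbf{CRI.} The infimum of the singular problem equals the value of a reduced regular problem for every stabilizable system, positive semi-definite cost and square-integrable disturbance.\newline
\textbf{CRII.} Under (H3), when the infimum is not attained, the regularization error is equivalent to the sum (\ref{Sigma}) of scalar terms. A zero at infinity makes this error depend on the high-frequency content of the data. A zero on the imaginary axis makes it depend on their spectrum near the frequency of that zero.\newline
\textbf{CRIII.} The feedback (\ref{uK}) separates the choice of the gain from the treatment of the disturbance. For a first-order singularity, \cite{GK} provides a suitable gain in closed form. In the general case we use the Riccati gain $K_\eps$ and do not derive a closed form for it.\newline
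\textbf{CRIV.} Indefinite costs and time-varying coefficients are not covered by our results.

\section{Appendix A: Proof of Lemma \ref{lem-scalar}}

\subsection{Auxiliary result}

\begin{proposition}[Kalyabin \cite{Kal}]\label{prop-kal}
For integers $0\le j<m$, the supremum of $|\xi^{(j)}(0)|^2$ over $\xi\in W^{m,2}[0,+\infty)$ with $\|\xi\|^2+\|\xi^{(m)}\|^2\le1$ equals the number $\mathcal K_{m,j}$ given by (\ref{Kmj}).
\end{proposition}

\subsection{Main part of the proof}

Write $\beta(s)=\beta_m(s/\delta)$ and $b(s)=b_m(s/\delta)$. On $i\mathbb R$ we have $|\beta|^2+|b|^{-2}=1$.

(a) The functions $v\in H^2$ with $s^mv\in H^2$ are exactly $v=\psi/b$, $\psi\in H^2$. For them,
\[
\|\varphi-(s/\delta)^mv\|^2+\|v\|^2=\|\varphi\|^2-2\operatorname{Re}\langle\bar\beta\varphi,\psi\rangle+\|\psi\|^2 .
\]
The minimum is attained at $\psi=[\bar\beta\varphi]_+$ and equals (\ref{Phi}). In particular, $\Phi_m$ is a nonnegative quadratic form in $\varphi$, so $\Phi_m^{1/2}$ satisfies the triangle inequality.

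(b) From (\ref{Phi}),
\begin{equation}\label{split}
\Phi_m(\varphi,\delta)=N_m(\varphi,\delta)+\|[\bar\beta\varphi]_-\|^2,
\end{equation}
which gives the lower bound. For the upper bound, the unitary dilation $\varphi\mapsto\delta^{1/2}\varphi(\delta\,\cdot)$ reduces the claim to $\delta=1$. On $i\mathbb R$, $\bar\beta$ equals the rational function $\beta_m(-s)$. Its poles $s_1,\dots,s_m$ are simple and lie in $\operatorname{Re}s>0$. If $r_k$ are their residues, then $[\bar\beta\varphi]_-=\sum_kr_k\varphi(s_k)/(s-s_k)$. Evaluation at $s_k$ is bounded on $H^2$, so
\[
|\varphi(s_k)|=|b_m(s_k)|\,|(\varphi/b_m)(s_k)|\le c\|\varphi/b_m\|=cN_m(\varphi,1)^{1/2}.
\]

(c) A dyadic partition of the axis gives
\[
\tfrac12\mu(\varphi,\delta)\le N_m(\varphi,\delta)\le\mu(\varphi,\delta)+\sum_{l\ge0}4^{-ml}\mu(\varphi,2^{l+1}\delta).
\]
As $\mu$ is bounded, an estimate $\mu(\varphi,\delta)\le c\delta^\sigma$ for small $\delta$ extends to all $\delta>0$ with another constant. The series $\sum_l2^{(\sigma-2m)l}$ converges. Together with (b), this proves the statement for $O$. The statement for $o$ follows by dominated convergence.

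(d) Put $\varphi_j(s)=s^j/(s+1)^{j+1}$. Then $\mu(\varphi-c\varphi_j,\delta)=o(\delta^{2j+1})$. By (c) and the triangle inequality, it suffices to treat $\varphi=\varphi_j$, $c=1$. This function is the Laplace transform of $k^{(j)}$, where $k(t)=t^j\exp(-t)/j!$.

In the time domain, multiplication by $(s/\delta)^m$ is the closed operator $\delta^{-m}d^m/dt^m$ on the functions from $W^{m,2}$ with zero initial data. Its adjoint is $(-\delta)^{-m}d^m/dt^m$ on the whole of $W^{m,2}$. By (a), $\Phi_m$ is the squared distance from $(0,k^{(j)})$ to the graph of the first operator. Describing the orthogonal complement of this graph through the adjoint, we obtain
\[
\Phi_m(\varphi_j,\delta)=\sup_{0\ne\psi\in W^{m,2}}\frac{|\langle k^{(j)},\psi\rangle|^2}{\|\psi\|^2+\delta^{-2m}\|\psi^{(m)}\|^2}.
\]
Substitute $\psi(t)=\xi(\delta t)$ and integrate by parts $j$ times. Since $k^{(l)}(0)=0$ for $l<j$,
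\[
\Phi_m(\varphi_j,\delta)=\delta^{2j+1}\sup\Big|\int_0^{+\infty}k(t)\xi^{(j)}(\delta t)dt\Big|^2,
\]
where the supremum is over $\|\xi\|^2+\|\xi^{(m)}\|^2\le1$. On this set $\|\xi^{(j+1)}\|$ is bounded, because $j+1\le m$. Hence $|\xi^{(j)}(\delta t)-\xi^{(j)}(0)|\le c(\delta t)^{1/2}$. As $\int_0^{+\infty}k\,dt=1$, the integral equals $\xi^{(j)}(0)+O(\delta^{1/2})$ uniformly in $\xi$. Proposition \ref{prop-kal} completes the proof.

\section{Appendix B: Proof of Lemma \ref{lem-local}}

\subsection{Auxiliary result}

\begin{proposition}\label{prop-transfer}
Let $W,W',U,V$ be matrices over $\mathcal R$ such that $UW=W'V$ and $WH^2$ is dense in $H^2$. Suppose that, at every $s\in i\mathbb R\cup\{\infty\}$,
\begin{equation}\label{contr}
|U(s)y|\le|y|\ \text{ for }y\in\ker W(s)^*,\qquad|V(s)v|\le|v|\ \text{ for }v\in\ker W(s).
\end{equation}
Then for every $\alpha>0$ there exists $c$ such that, for all $\psi\in H^2$ and $\eps\in(0,1]$,
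\[
T_{W'}(U\psi,\eps)\le(1+2\alpha)T_W(\psi,\eps)+c\eps^2\|\psi\|^2 .
\]
\end{proposition}

\begin{proof}
The set of pairs $(s,y)$ with $s\in i\mathbb R\cup\{\infty\}$, $|y|=1$ and $|U(s)y|^2\ge1+\alpha$ is compact. By (\ref{contr}), $|W(s)^*y|$ is bounded away from zero on it. The same argument applies to $V$. Hence there is $c_1>0$ such that, pointwise on $i\mathbb R$,
\begin{equation}\label{point}
\begin{aligned}
|Uy|^2&\le(1+\alpha)|y|^2+c_1|W^*y|^2,\\
|Vv|^2&\le(1+\alpha)|v|^2+c_1|Wv|^2 .
\end{aligned}
\end{equation}

On $H^2$, the operator $y\mapsto[W^*y]_-$ has finite rank, because $W$ is rational. The operator $y\mapsto[W^*y]_+$ is injective, because $WH^2$ is dense. Therefore, for some $c_2$,
\begin{equation}\label{ehr}
\|[W^*y]_-\|^2\le(\alpha/c_1)\|y\|^2+c_2\|[W^*y]_+\|^2,\qquad y\in H^2 .
\end{equation}
Indeed, otherwise there are unit vectors $y_l$ with $[W^*y_l]_+\to0$ and $\|[W^*y_l]_-\|^2\ge\alpha/c_1$. By injectivity, $y_l\to0$ weakly. The finite rank then gives $[W^*y_l]_-\to0$, a contradiction.

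Let $v$ be the minimizer in $T_W(\psi,\eps)$, and let $y=\psi-Wv$. Then $[W^*y]_+=\eps^2v$ and $\|y\|^2+\eps^2\|v\|^2\le\|\psi\|^2$. Consequently,
\[
\|[W^*y]_+\|\le\eps\|\psi\|,\qquad\|Wv\|\le2\|\psi\| .
\]
Since $U\psi-W'Vv=Uy$, the inequalities (\ref{point}) and (\ref{ehr}) yield
\begin{align*}
T_{W'}(U\psi,\eps)&\le\|Uy\|^2+\eps^2\|Vv\|^2\\
&\le(1+2\alpha)\big(\|y\|^2+\eps^2\|v\|^2\big)+c_1(c_2+5)\eps^2\|\psi\|^2,
\end{align*}
as required.
\end{proof}

\subsection{Main part of the proof}

For nonnegative functions $X_1,X_2$ of $(g,\eps)$, write $X_1\preceq X_2$ if for each $\alpha>0$ there is $c$ such that $X_1\le(1+\alpha)X_2+c\eps^2\|g\|^2$ for all $g\in L^2$ and $\eps\in(0,1]$. Write $X_1\approx X_2$ if also $X_2\preceq X_1$. These relations are transitive and can be added. The estimate $|X_1^{1/2}-X_2^{1/2}|\le c\eps\|g\|$ implies $X_1\approx X_2$. It suffices to prove that $T_G(\hat g,\eps)\approx\Sigma(\eps)$.

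Let $n_0$ be an integer greater than all $m_\kappa$ and than the orders of the zeros of $\chi$ in $\mathcal Z$. Call a function flat at $\lambda$ if it vanishes there to order at least $n_0$. From (\ref{GX}), with $S=X\Psi/\chi$, we get the following division property:

(\textbf{D}) if a matrix $\Psi$ over $\mathcal R$ with $\rho$ rows is flat at all points of $\mathcal Z$, then $\Psi=GS$ for a matrix $S$ over $\mathcal R$ which vanishes on $\mathcal Z$.

If $\mathcal Z=\emptyset$, then (D) gives $I=GS$. Hence $T_G(\hat g,\eps)\le\eps^2\|S\hat g\|^2$, and the lemma holds. Let $\mathcal Z\ne\emptyset$.

\subsubsection{The diagonal model}

For $\lambda\in\mathcal Z$, choose a scalar $\psi_\lambda\in\mathcal R$ such that $\psi_\lambda-1$ is flat at $\lambda$, while $\psi_\lambda$ is flat at the other points of $\mathcal Z$. With $\beta_0=1$, put
\[
d_{\lambda k}=\gamma_{\lambda k}\,\beta_{m_{\lambda k}}(\zeta_\lambda),\qquad
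\Lambda_\lambda=\diag_k(d_{\lambda k}),
\]
\[
U_\lambda=\psi_\lambda\col_k(a_{\lambda k}),\qquad V_\lambda=\Lambda_\lambda^{-1}U_\lambda G .
\]
The function $d_{\lambda k}$ belongs to $\mathcal R$ and is equivalent to $\gamma_{\lambda k}\zeta_\lambda^{m_{\lambda k}}$ at $\lambda$. It has no other zeros in the closed right half-plane, including $\infty$. By Lemma \ref{lem-chan}, $V_\lambda$ is a matrix over $\mathcal R$, the matrix $U_\lambda(\lambda)$ is unitary, and $V_\lambda(\lambda)=\col_k(l_{\lambda k})$ has orthonormal rows. Both $U_\lambda$ and $V_\lambda$ vanish at the other points of $\mathcal Z$. Define
\[
\Lambda=\diag_\lambda(\Lambda_\lambda),\qquad U=\col_\lambda(U_\lambda),\qquad V=\col_\lambda(V_\lambda).
\]
Then $UG=\Lambda V$. The diagonal entries of $\Lambda$ are outer, so $\Lambda H^2$ is dense.

\subsubsection{Lower estimate of $T_G$}

At the points of $\mathcal Z$, the matrices $U$ and $V$ are contractions. At the other points of $i\mathbb R\cup\{\infty\}$, we have $\ker G^*=\{0\}$, and $V=\Lambda^{-1}UG$ vanishes on $\ker G$. Proposition \ref{prop-transfer} with $W=G$, $W'=\Lambda$ gives
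\begin{equation}\label{low}
T_\Lambda(U\hat g,\eps)\preceq T_G(\hat g,\eps).
\end{equation}

\subsubsection{Upper estimate of $T_G$}

Near $\lambda$, the matrices $U_\lambda^{-1}(s)$ and
\[
Y_\lambda(s)=V_\lambda(\lambda)^*\big(V_\lambda(s)V_\lambda(\lambda)^*\big)^{-1}
\]
are analytic. Since $V_\lambda Y_\lambda=I$, we have $GY_\lambda=U_\lambda^{-1}\Lambda_\lambda$ there. Choose matrices $U'_\lambda$ and $S_\lambda^0$ over $\mathcal R$ such that $U'_\lambda-U_\lambda^{-1}$ and $S_\lambda^0-Y_\lambda$ are flat at $\lambda$, while $U'_\lambda$ and $S_\lambda^0$ are flat at the other points of $\mathcal Z$. Then $U'_\lambda\Lambda_\lambda-GS_\lambda^0$ is flat on $\mathcal Z$. By (D), it equals $GS_\lambda^1$, where $S_\lambda^1$ vanishes on $\mathcal Z$.

Let $U'$ and $V'$ be the block rows formed by the matrices $U'_\lambda$ and $S_\lambda^0+S_\lambda^1$, respectively. Then $U'\Lambda=GV'$. At $\lambda\in\mathcal Z$, the only nonzero blocks of $U'$ and $V'$ are $U_\lambda(\lambda)^{-1}$ and $V_\lambda(\lambda)^*$, so both matrices are contractions. At the other points of $i\mathbb R\cup\{\infty\}$, the matrix $\Lambda$ is invertible. Proposition \ref{prop-transfer} with $W=\Lambda$, $W'=G$ gives
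\[
T_G(U'U\hat g,\eps)\preceq T_\Lambda(U\hat g,\eps).
\]
The matrix $I-U'U$ is flat on $\mathcal Z$. By (D), it equals $GS$, and so
\[
T_G(\hat g-U'U\hat g,\eps)\le\eps^2\|S\hat g\|^2 .
\]
Hence $T_G(\hat g,\eps)\approx T_G(U'U\hat g,\eps)$. Together with (\ref{low}), this yields
\begin{equation}\label{sum}
T_G(\hat g,\eps)\approx T_\Lambda(U\hat g,\eps)=\sum_{\lambda,k}T_{d_{\lambda k}}(\psi_\lambda a_{\lambda k}\hat g,\eps).
\end{equation}

\subsubsection{Evaluation of the scalar terms}

If $m_{\lambda k}=0$, then $d_{\lambda k}$ is a positive constant, and the corresponding term in (\ref{sum}) is at most $c\eps^2\|g\|^2$. Let $\kappa=(\lambda,k)$ be a channel, $m=m_\kappa$ and $\tau=\eps/\gamma_\kappa$. The function $d_\kappa$ divides $1-\psi_\lambda$ in $\mathcal R$. Therefore $T_{d_\kappa}((1-\psi_\lambda)a_\kappa\hat g,\eps)\le c\eps^2\|g\|^2$. The operator $\mathcal I_\lambda$ turns multiplication by $d_\kappa$ into multiplication by $\gamma_\kappa\beta_m$. Thus
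\[
T_{d_\kappa}(\psi_\lambda a_\kappa\hat g,\eps)\approx T_{d_\kappa}(a_\kappa\hat g,\eps)=T_{\beta_m}(\varphi_\kappa,\tau).
\]
The substitution $v=\tau\xi/b_m$ in Lemma \ref{lem-scalar}(a) gives
\[
\Phi_m(\varphi_\kappa,\tau^{1/m})=\min_{\xi\in H^2}\big(\|\varphi_\kappa-\beta_m\xi\|^2+\tau^2\|\xi\|^2-\tau^2\|\beta_m\xi\|^2\big).
\]
Since $|\beta_m|\le1$ on $i\mathbb R$, the minimizer satisfies $\|\varphi_\kappa-\beta_m\xi\|\le\|\varphi_\kappa\|$, and so $\|\beta_m\xi\|\le2\|\varphi_\kappa\|$. Consequently,
\[
\Phi_m(\varphi_\kappa,\tau^{1/m})\le T_{\beta_m}(\varphi_\kappa,\tau)\le\Phi_m(\varphi_\kappa,\tau^{1/m})+4\tau^2\|\varphi_\kappa\|^2 .
\]
As $\|\varphi_\kappa\|\le c\|g\|$, summation in (\ref{sum}) gives $T_G(\hat g,\eps)\approx\Sigma(\eps)$, which proves the lemma.

\section{Appendix C: Proof of Theorem \ref{th-feedback}}

\subsection{Auxiliary result}

For a stabilizing gain $K$, put $H_K(t)=(L+MK)\exp((A+BK)t)$. By (\ref{eta}) with $f=0$ and Theorem \ref{th-main}(a), $\Omega(K)=\max_{|\xi|=1}\|H_K\xi\|^2$. Minkowski's inequality gives, for the causal convolution,
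\begin{equation}\label{mink}
\|H_K*\phi\|\le\Omega(K)^{1/2}\|\phi\|_{L^1}.
\end{equation}

\begin{lemma}\label{lem-unif}
There exists $c$ such that $\|H_{K_\eps}*\phi\|\le c\|\phi\|$ for all real $\phi\in L^2$ and $\eps\in(0,1]$.
\end{lemma}

\begin{proof}
Let $dz/dt=\mathcal A_\eps z+\phi$, $z(0)=0$. Put $y=(C_\eps+D_\eps K_\eps)z$ and $p=P_\eps z$. The system (\ref{ric}) can be written as
\[
\mathcal A_\eps^TP_\eps+P_\eps\mathcal A_\eps+(C_\eps+D_\eps K_\eps)^T(C_\eps+D_\eps K_\eps)=0,
\]
\[
B^TP_\eps+D_\eps^T(C_\eps+D_\eps K_\eps)=0 .
\]
The first equality gives $\|y\|^2=2\langle p,\phi\rangle$ and
\[
dp/dt=-(A+BK_\eps)^Tp-(C_\eps+D_\eps K_\eps)^Ty+P_\eps\phi .
\]
The second gives $B^Tp+D_\eps^Ty=0$. Therefore $K_\eps$ can be replaced by $K_1$ in the last equation:
\[
dp/dt=-\mathcal A_1^Tp-(C_\eps+D_\eps K_1)^Ty+P_\eps\phi .
\]
The matrices $C_\eps,D_\eps$ are bounded in $\eps$, and $0\le P_\eps\le P_1$. Since $\mathcal A_1$ is Hurwitz and $p\in L^2$, integration from $+\infty$ yields $\|p\|\le c(\|y\|+\|\phi\|)$, with $c$ independent of $\eps$. Combining this with $\|y\|^2\le2\|p\|\|\phi\|$, we get $\|y\|\le c\|\phi\|$.

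Now apply (\ref{eta}) to the control $K_\eps z$ in the problem with zero initial state and the disturbance $\phi$. If $q_\phi$ is the corresponding signal $q$, then $\|H_{K_\eps}*\phi+q_\phi\|^2\le J\le\|y\|^2$. As $\|q_\phi\|\le c\|\phi\|$, the lemma follows.
\end{proof}

\subsection{Main part of the proof}

The feedback (\ref{uK}) is admissible, since $A+BK$ is Hurwitz and $q,f\in L^2$. Along its trajectory, put $\tilde z=z+\Gamma_1q$. Then
\[
\frac{d\tilde z}{dt}=(A+BK)\tilde z+\tilde f,\qquad\tilde f=f+\Gamma_1\frac{dq}{dt}-(A\Gamma_1+B\Gamma_2)q .
\]
The equality $L\Gamma_1+M\Gamma_2=I_\rho$ gives $\eta=(L+MK)\tilde z$. Hence, by (\ref{eta}),
\begin{equation}\label{excess}
J(u_K)-J^*=\|H_K\tilde z(0)+H_K*\tilde f\|^2,
\end{equation}
where $\tilde z(0)$ and $\tilde f\in L^2$ do not depend on $K$.

If $f\in L^1$, the definition of $\bar h$ shows that $|q(0)|+\|\tilde f\|_{L^1}\le c\|f\|_{L^1}$. Statement (a) follows from (\ref{mink}) and (\ref{excess}).

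For $f=0$ we have
\[
0\le J(K_\eps z)-J^*\le J_\eps^*-J^*=z_0^T(P_\eps-\Pi^T\bar P\Pi)z_0 .
\]
Thus $\Omega(K_\eps)\le\operatorname{tr}(P_\eps-\Pi^T\bar P\Pi)$. Apply Theorem \ref{th-main}(a) and Corollary \ref{cor-const}(a) to the vectors $z_0$ of the standard basis. We obtain $\Omega(K_\eps)\to0$, and $\Omega(K_\eps)=O(\eps^{1/\nu})$ if $\mathcal Z\ne\emptyset$. With (a), this proves the rate in (b).

Finally, the operators $\phi\mapsto H_{K_\eps}*\phi$ are uniformly bounded on $L^2$ by Lemma \ref{lem-unif}. By (\ref{mink}), they tend to zero on the dense subspace $L^1\cap L^2$. Hence $H_{K_\eps}*\tilde f\to0$ for every $\tilde f\in L^2$, and (\ref{excess}) gives $J(u_{K_\eps})\to J^*$. The theorem is proved.

\end{document}
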